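\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\btheta}{{\bm{\theta}}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\TV}{\operatorname{TV}}

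\begin{document}

\title{Square-Root Projection Regret for Every Compact\\ Decision Set and Almost Every Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear bandit with projection reward, the decision maker observes a noisy linear function of the chosen arm but is paid only for the part of it due to a given subspace. Kang and Tay obtained $O(n^{2/3}(\log n)^{1/2})$ regret over $n$ time steps for a compact decision set in $\Real^d$, and asked whether $O(d\sqrt n\,\mathrm{polylog}(n))$ is possible. Known minimax lower bounds exclude such a bound uniformly in the unknown parameter, but they do not address a fixed parameter. We settle the fixed-parameter question. On every compact decision set, a single anytime strategy has regret $O(n^{2/3})$ at every parameter and $O(\sqrt n)$ at almost every parameter. Its regret is $O(d\sqrt{n/p})$, for all $n$ at once, outside a fraction $p$ of the parameter directions. For $\gamma\in[1/2,2/3]$, the parameters at which its regret is not $o(n^\gamma)$ have Hausdorff dimension at most $d-4+2/\gamma$. For each $d\ge3$, we construct a decision set on which no strategy improves either rate or any of these dimensions. The upper bounds follow from an oracle inequality whose constant is independent of the dimension and of the decision set.
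\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{L}{inear} stochastic bandits describe sequential decisions in which each arm is a feature vector and the mean return is its inner product with an unknown parameter $\btheta\in\Real^d$. When the return is also the reward, regret of order $d\sqrt n$ over $n$ time steps is attainable up to logarithmic factors on any compact set of arms \cite{RT,APS}.

In some applications, part of the return should not count as reward. Clicks on a recommendation may be driven by a protected attribute, and a patient's response may be partly due to drugs that are not under study. Kang and Tay \cite{KT} modeled this by rewarding only the projection of the arm onto a known subspace $\bbU$. The decision maker may then have to play arms that are known to be poor, because the good arms alone need not separate the reward from the rest of the return.

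The strategy GENTRY of \cite{KT} has regret $O(\max\{k,\sqrt d\}\,n^{2/3}(\log n)^{1/2})$ on a compact decision set $\bbD$ whose span has dimension $k$. With two other exploration schedules, it has regret $O(|\bbD|\log n)$ for finite $\bbD$, given a lower bound on the gaps, and $O(d\sqrt n)$ under a curvature assumption. These are statements about a fixed $\btheta$ as $n$ grows. Whether $O(d\sqrt n\,\mathrm{polylog}(n))$ is attainable for a general compact set was left open there. In this paper, we show that the square-root rate is attainable off a null set of parameters, and we determine how large the exceptional set has to be.

\subsection{Related Work}

The projection model is a globally observable linear partial monitoring game. For such games, Lin \emph{et al.} \cite{Lin} and Chaudhuri and Tewari \cite{CT} used forced exploration to obtain $O(n^{2/3}\log n)$ and $O(n^{2/3}(\log n)^{1/2})$ regret respectively, as well as logarithmic regret under a positive gap. Kirschner, Lattimore and Krause \cite{KLK20,KLK23} showed that, up to logarithmic factors, information-directed sampling has regret $n^{2/3}$ in general, and $\sqrt n$ under uniform local observability or positive curvature. They also classified the minimax rates of finite games. Gaucher, Carpentier and Giraud \cite{GCG} found the dependence on the geometry for finitely many arms with a one-dimensional bias. Unknown protected subspaces are studied in \cite{Par}.

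The $\Omega(n^{2/3})$ lower bounds in \cite{KLK20,GCG} already rule out square-root regret uniformly in $\btheta$. However, their hard parameter changes with $n$, and their decision sets are finite, so that each fixed parameter admits polylogarithmic regret \cite{CT}. Our work differs in two ways: the square-root bound needs neither curvature nor local observability, and the lower bounds hold at fixed parameters. Multiscale constructions were used for fixed-instance lower bounds in Lipschitz bandits in \cite{KSU}.

A second line of work concerns the support function of the decision set. Yang and Yuan \cite{YY} showed that its local growth governs the risk of one decision made from a sample of given size, and that the Gaussian width governs the worst case. For Gaussian noise, their width bound and a fixed exploration schedule already give $O(n^{2/3})$ regret, so removing the logarithm is not by itself our main point. Our difficulty is to choose the sample size without knowing the local growth. Gaussian smoothing of the support function is used for online learning in \cite{ALST}. Our exploration rule is a sampled form of the expected opportunity cost stopping rule in Bayesian ranking and selection \cite{BCS}, placed within phased exploration as in \cite{RT,CT}. The almost-everywhere rate is suggested by Alexandrov's theorem that a convex function is twice differentiable almost everywhere.

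\subsection{Our Contributions}

We propose one strategy, which uses no knowledge of the horizon, the gaps or the curvature, and prove the following for every compact decision set.
\begin{enumerate}
\item At every $\btheta$ and $n$, its regret is bounded by the best trade-off between the cost of exploration and a smoothed loss at $\btheta$ (Theorem~\ref{thm:oracle}).
\item Its regret is $O(n^{2/3})$ uniformly over bounded parameters, $O(\sqrt n)$ at almost every parameter, and $O(d\sqrt{n/p})$ outside a fraction $p$ of the directions (Theorem~\ref{thm:compact}). As in \cite{KT}, this notation hides the norm bounds, the noise level and the conditioning of the exploration arms. The theorem makes these explicit.
\item For $\gamma\in[1/2,2/3]$, its regret is $o(n^\gamma)$ outside a set of Hausdorff dimension at most $d-4+2/\gamma$ (Theorem~\ref{thm:dim}).
\end{enumerate}
Whenever $2\le\dim\bbU\le d-1$, we also give a convex body on which no strategy improves the rate $n^{2/3}$ at every parameter, the rate $\sqrt n$ at almost every parameter, or any of these dimensions (Theorem~\ref{thm:lower}). On that body, every strategy violates $O(\sqrt n\,\mathrm{polylog}(n))$ on a set of full Hausdorff dimension.

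Section~\ref{sec:model} sets up the model. Section~\ref{sec:strategy} contains the strategy and the upper bounds, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conclusion} some closing remarks.

\emph{Notations:} We write $\|\cdot\|$ for the Euclidean or operator norm, $B(\bx,\varrho)$ for a closed ball, and $a_+=\max\{a,0\}$. The vector $G_k$ is standard Gaussian in $\Real^k$, and $\bar\Phi(a)=\Prob(G_1>a)$. The $\beta$-dimensional Hausdorff measure is $\calH^\beta$, and $\dim_H$ is Hausdorff dimension. The letter $C$ denotes a universal constant that may change between occurrences.

\section{System Model}\label{sec:model}

Let $\bbD\subset\Real^d$ be compact, let $\bbU$ be a subspace of dimension $u$, and let $P$ be the orthogonal projection onto $\bbU$. At time $t$, the decision maker chooses $X_t\in\bbD$ and observes $r_t=\ip{X_t}{\btheta}+\eta_t$. The reward $\ip{PX_t}{\btheta}$ is not observed. Define
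\[
h(\btheta)=\max_{\bx\in\bbD}\ip{P\bx}{\btheta},\qquad
\Delta_\btheta(\bx)=h(\btheta)-\ip{P\bx}{\btheta},\qquad
R(n,\btheta)=\E\sum_{t=1}^n\Delta_\btheta(X_t).
\]
The last quantity is the cumulative projection regret. We fix a Borel measurable maximizer $X^*(\btheta)$ in the definition of $h$. If $P\bbD$ is a single point, all regrets vanish, so we exclude this case.

\begin{Assumption}\label{as:span}
The decision maker is given arms $\bbD_k\subseteq\bbD$ that form a basis of $\mathrm{span}(\bbD)$, and $\bbU\subseteq\mathrm{span}(\bbD)$.
\end{Assumption}

\begin{Assumption}\label{as:noise}
Every arm has norm at most $Z$. The $\eta_t$ are independent and identically distributed (i.i.d.), and $\E e^{\lambda\eta_t}\le e^{\lambda^2\vartheta^2/2}$ for all $\lambda\in\Real$, where $\vartheta>0$ is known.
\end{Assumption}

Both assumptions are in force throughout. They are those of \cite{KT}, except that we place no restriction on $\btheta$ and our strategy takes $\vartheta$ as an input.

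Let $\bB$ be the $d\times k$ matrix whose columns are the arms in $\bbD_k$, and put
\[
\bA=P\bB(\bB\T\bB)^{-1},\qquad W=\vartheta\bA G_k,\qquad \sigma=\vartheta\|\bA\|.
\]
Then $\bA\bB\T=P$, and the Gaussian vector $W$ has support $\bbU$. Moreover, $\sigma\le\vartheta\delta_{\bbD_k}^{-1/2}$, where $\delta_{\bbD_k}$ is the least eigenvalue of $\bB\T\bB$, the conditioning constant of \cite{KT}. Define the \emph{smoothed loss} and its isotropic version, with the corresponding Gaussian widths, by
\begin{align*}
\psi_\btheta(\epsilon)&=\E h(\btheta+\epsilon W)-h(\btheta), & w&=\E h(W),\\
\bar\psi_\btheta(\epsilon)&=\E h(\btheta+\epsilon G_d)-h(\btheta), & \bar w&=\E h(G_d).
\end{align*}
The function
\[
f_\btheta(\by)=\Delta_{\btheta+\by}(X^*(\btheta))=h(\btheta+\by)-h(\btheta)-\ip{PX^*(\btheta)}{\by}
\]
is convex and nonnegative, it vanishes at $0$, and $\psi_\btheta(\epsilon)=\E f_\btheta(\epsilon W)$. It is not identically zero on $\bbU$, because $P\bbD$ has at least two points. These facts and the subadditivity of $h$ give
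\begin{equation}\label{eq:mono}
\psi_\btheta(\epsilon)/\epsilon\ \text{ is nondecreasing in $\epsilon$},\qquad
0<\psi_\btheta(\epsilon)\le\epsilon w,\qquad \bar\psi_\btheta(\epsilon)\le\epsilon\bar w.
\end{equation}
Since $\sigma G_d$ has the law of $W$ plus an independent centered Gaussian vector, Jensen's inequality gives
\begin{equation}\label{eq:iso}
\psi_\btheta(\epsilon)\le\bar\psi_\btheta(\sigma\epsilon),\qquad w\le\sigma\bar w\le\sigma Z\sqrt u.
\end{equation}
Finally, $w\ge\E\ip{P(\bx-\bx')}{W}_+$ for $\bx,\bx'\in\bbD$, so that
\begin{equation}\label{eq:std}
\vartheta\|\bA\T(\bx-\bx')\|\le\min\{\sqrt{2\pi}\,w,\ 2Z\sigma\}.
\end{equation}

\section{Strategy and Regret Analysis}\label{sec:strategy}

\subsection{Simulated-Regret Projection Strategy}

The Simulated-rEgret projectioN sTRategY (SENTRY) is given in Algorithm~\ref{algo}. Each time it plays the greedy arm, it draws a perturbation of its estimate and records the regret that the arm would have under the perturbed parameter. When the recorded total reaches a fixed multiple of the exploration sample size, it doubles that sample size. A greedy step costs one linear optimization over $\bbD$.

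\begin{algorithm}[!htb]
\caption{SENTRY}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Hyperparameter $\alpha>0$.
\FOR{$j=0,1,2,\ldots$}
\STATE Set $m_j=2^j$ and $\epsilon_j=3m_j^{-1/2}$.
\STATE Play the arms of $\bbD_k$ until each has $m_j$ exploratory plays in total.
\STATE Let $\bar{\mathbf r}_j\in\Real^k$ list their average exploratory returns. Set $\hat\btheta_j=\bA\bar{\mathbf r}_j$ and $Q=0$.
\WHILE{$Q<\alpha m_j$}
\STATE Play the greedy arm $X^*(\hat\btheta_j)$.
\STATE Draw a fresh copy $W'$ of $W$ and add $f_{\hat\btheta_j}(17\epsilon_jW')$ to $Q$.
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

The hyperparameter $\alpha$ is a guess of the cost $\kappa_\btheta=\sum_{\bx\in\bbD_k}\Delta_\btheta(\bx)\le2kZ\|\btheta\|$ of playing every arm of $\bbD_k$ once. It affects only constant factors. We write $c_\btheta=1+\kappa_\btheta/\alpha$. If $\|\btheta\|\le S$ and $\alpha=kZS$, then $c_\btheta\le3$.

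\subsection{Regret Analysis}

\subsubsection{An Oracle Inequality}

\begin{Theorem}\label{thm:oracle}
For every compact $\bbD$, every $\btheta\in\Real^d$ and every $n\ge1$, SENTRY satisfies
\[
R(n,\btheta)\le Cc_\btheta\inf_{m\ge1}\left\{\alpha m+n\,\psi_\btheta(m^{-1/2})\right\}+Cw.
\]
\end{Theorem}

The best $m$ depends on the unknown $\btheta$, and Theorem~\ref{thm:oracle} shows that adapting to it costs neither a logarithm nor a power of the dimension. The main step is Lemma~\ref{lem:ratio}, which bounds the expected ratio of the true regret to the simulated regret. We use three standard Gaussian inequalities.
\begin{itemize}
\item \emph{Isoperimetry} \cite{Bor75}: if $K$ is closed and $\Prob(G_k\notin K)=\bar\Phi(a)$, then $\Prob(G_k\notin K+B(0,b))\le\bar\Phi(a+b)$ for $b\ge0$.
\item \emph{Cheeger's inequality} (see \cite{BH}): if $F$ is locally Lipschitz and $F(G_k)$ has median $\mathrm{med}\,F$, then $\E|F(G_k)-\mathrm{med}\,F|\le\sqrt{\pi/2}\,\E\|\nabla F(G_k)\|$.
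\item \emph{Reverse hypercontractivity} \cite{Bor82,MOS}: let $T_\rho F(\bv)=\E F(\rho\bv+\sqrt{1-\rho^2}\,G_k)$. If $F\ge0$, the exponents $p'<p<1$ are nonzero, and $0\le\rho\le\sqrt{(1-p)/(1-p')}$, then
$(\E[T_\rho F(G_k)^{p'}])^{1/p'}\ge(\E[F(G_k)^p])^{1/p}$.
\end{itemize}

The first lemma is a simple case of sub-Gaussian comparison in the convex order \cite{vH}. The sharp one-dimensional constant is found in \cite{Zhang}. We include a short proof with a cruder constant.

\begin{Lemma}\label{lem:cx}
Let $\zeta\in\Real^k$ have independent coordinates with $\E e^{\lambda\zeta_i}\le e^{\lambda^2/2}$ for all $\lambda$. Then $\E F(\zeta)\le\E F(3G_k)$ for every convex $F:\Real^k\to[0,\infty)$.
\end{Lemma}

\begin{IEEEproof}
By replacing one coordinate at a time, we may take $k=1$. A convex function on $\Real$ is an affine function plus a nonnegative mixture of the functions $(\pm x-a)_+$ with $a\ge0$. Both variables are centered and the hypothesis is symmetric, so it suffices to treat $(x-a)_+$. Using $x_+\le e^{\lambda x}/(e\lambda)$ with $\lambda=a+1$, we get
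\[
\E(\zeta-a)_+\le e^{-1/2}e^{-a^2/2}\le\sqrt{2/\pi}\,e^{-a^2/2}
=2\E[G_1\mathbf 1_{\{G_1>a\}}]\le\E(3G_1-a)_+.
\]
\end{IEEEproof}

\begin{Lemma}\label{lem:second}
For all $\btheta$ and $\epsilon>0$, we have $\E[f_\btheta(\epsilon W)^2]\le11\epsilon w\,\psi_\btheta(\epsilon)$.
\end{Lemma}

\begin{IEEEproof}
The function $F(\bv)=f_\btheta(\epsilon\vartheta\bA\bv)$ is nonnegative and, by \eqref{eq:std}, is $\sqrt{2\pi}\epsilon w$-Lipschitz. Its Gaussian mean is $\psi_\btheta(\epsilon)$, so its median is at most $2\psi_\btheta(\epsilon)$. Cheeger's inequality for $F^2$ gives
\[
\E[F(G_k)^2]\le4\psi_\btheta(\epsilon)^2+2\pi\epsilon w\,\psi_\btheta(\epsilon).
\]
The claim follows from \eqref{eq:mono} and $4+2\pi<11$.
\end{IEEEproof}

\begin{Lemma}\label{lem:ratio}
Let $\xi$ be a centered random vector in $\bbU$ such that $\E F(\xi)\le\E F(\epsilon W)$ for every convex $F:\bbU\to[0,\infty)$. Put
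\[
\ell=\Delta_\btheta(X^*(\btheta+\xi)),\qquad L=\psi_{\btheta+\xi}(17\epsilon).
\]
Then $\E\ell\le\psi_\btheta(2\epsilon)$, $\ \E L\le\psi_\btheta(18\epsilon)$, and $\E[\ell/L]\le12$.
\end{Lemma}

\begin{IEEEproof}
Write $f=f_\btheta$ and $\psi=\psi_\btheta$, and take $W$ independent of $\xi$. Since $f$ and $h(\btheta+\cdot)$ differ by an affine function,
\begin{equation}\label{eq:shift}
\psi_{\btheta+\by}(a)=\E f(\by+aW)-f(\by).
\end{equation}
Hence $\E L\le\E f(\xi+17\epsilon W)\le\psi(\sqrt{290}\,\epsilon)\le\psi(18\epsilon)$. With $\bv=PX^*(\btheta+\xi)-PX^*(\btheta)$, we also have
\begin{equation}\label{eq:loss}
f(2\xi)\ge\ip{\bv}{\btheta+2\xi}=2\ip{\bv}{\btheta+\xi}-\ip{\bv}{\btheta}\ge\ell,
\end{equation}
which gives $\E\ell\le\psi(2\epsilon)$. We prove the third claim in three steps.

\emph{Step 1: the second moment of $\ell$.} Let $K\subseteq\Real^k$ be a closed convex set containing $0$, and let $p=\Prob(G_k\notin K)$. We claim that
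\begin{equation}\label{eq:dilate}
\Prob(G_k\notin2K)\le2p^2,
\end{equation}
which is a form of the dilation inequality of Landau and Shepp \cite{LS}. If $p=0$ or $p\ge1/2$, it follows from $K\subseteq2K$. Otherwise $p=\bar\Phi(a)$ with $a>0$. Then $B(0,a)\subseteq K$, since a point outside $K$ of norm less than $a$ would lie in a half-space that misses $K$ and has measure greater than $p$. Thus $2K\supseteq K+B(0,a)$. Isoperimetry and the log-concavity of $\bar\Phi$ give $\Prob(G_k\notin2K)\le\bar\Phi(2a)\le\bar\Phi(a)^2/\bar\Phi(0)$, proving \eqref{eq:dilate}.

Apply \eqref{eq:dilate} to $K=\{\bv:f(4\epsilon\vartheta\bA\bv)\le t\}$. By \eqref{eq:loss}, the convexity of $f^2$ and Minkowski's integral inequality,
\begin{align}
(\E\ell^2)^{1/2}\le\left(\E[f(2\epsilon W)^2]\right)^{1/2}
&\le\int_0^\infty\Prob(f(2\epsilon W)>t)^{1/2}\ud t\nonumber\\
&\le\sqrt2\int_0^\infty\Prob(f(4\epsilon W)>t)\ud t=\sqrt2\,\psi(4\epsilon).\label{eq:l2}
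\end{align}

\emph{Step 2: a pointwise lower bound on $L$.} The set
\[
\calK=\{\by\in\bbU:f(\by)+f(-\by)\le\psi(8\epsilon)\}
\]
is a convex neighborhood of $0$ in $\bbU$. By Markov's inequality and \eqref{eq:mono},
\begin{equation}\label{eq:half}
\Prob(2\epsilon W\notin\calK)\le2\psi(2\epsilon)/\psi(8\epsilon)\le1/2.
\end{equation}
Convexity gives $f(\by+16\epsilon W)\ge2f(8\epsilon W)-f(-\by)$. Hence, by \eqref{eq:shift}, $\psi_{\btheta+\by}(16\epsilon)\ge\psi(8\epsilon)$ for all $\by\in\calK$. Now let $\by\in\bbU$ be arbitrary and put $q(\by)=\Prob(\by+\sqrt3\epsilon W\in\calK)$. Splitting a Gaussian vector into two independent parts, we obtain
\begin{equation}\label{eq:pointwise}
\psi_{\btheta+\by}(17\epsilon)\ge\psi_{\btheta+\by}(\sqrt{259}\,\epsilon)
=\psi_{\btheta+\by}(\sqrt3\epsilon)+\E\psi_{\btheta+\by+\sqrt3\epsilon W}(16\epsilon)
\ge\psi(8\epsilon)\,q(\by).
\end{equation}

\emph{Step 3: a negative moment of $q$.} The function $q$ is positive on $\bbU$. It is a convolution of log-concave functions and is therefore log-concave \cite{Pre}. Thus $q^{-2}$ is convex, and $\E[q(\xi)^{-2}]\le\E[q(\epsilon W)^{-2}]$. Let $\chi$ be the indicator of $\{\bv:2\epsilon\vartheta\bA\bv\in\calK\}$, so that $q(\epsilon\vartheta\bA\bv)=T_{1/2}\chi(\bv)$. Reverse hypercontractivity with exponents $-2$ and $1/4$, together with \eqref{eq:half}, gives
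\begin{equation}\label{eq:negative}
\left(\E[q(\xi)^{-2}]\right)^{1/2}\le(\E\chi(G_k))^{-4}\le16.
\end{equation}
Combining \eqref{eq:l2}, \eqref{eq:pointwise} and \eqref{eq:negative} by the Cauchy--Schwarz inequality, we conclude that
$\E[\ell/L]\le16\sqrt2\,\psi(4\epsilon)/\psi(8\epsilon)\le8\sqrt2<12$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:oracle}]
Because the noise is i.i.d., we may draw in advance the noise of all exploratory plays and, independently, an infinite sequence of perturbations for each phase. Every phase is then defined whether or not it is reached. We have $\hat\btheta_j=P\btheta+\xi_j$, where $\xi_j=\vartheta m_j^{-1/2}\bA\zeta$ and $\zeta$ is as in Lemma~\ref{lem:cx}. The quantities $\Delta_\btheta$ and $\psi_\btheta$ depend on $\btheta$ only through $P\btheta$. Therefore Lemma~\ref{lem:ratio}, with parameter $P\btheta$ and $\epsilon=\epsilon_j$, applies to
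\[
\ell_j=\Delta_\btheta(X^*(\hat\btheta_j)),\qquad L_j=\psi_{\hat\btheta_j}(17\epsilon_j).
\]

Fix $j$, put $b=\alpha m_j$, and let $\E_j$ denote expectation given $\hat\btheta_j$. The increments $Y_1,Y_2,\ldots$ of $Q$ in phase $j$ are conditionally i.i.d., nonnegative and of mean $L_j$. The number $N_j$ of greedy steps in this phase is the first index at which their sum reaches $b$. Since $\sum_{i\le N_j}\min\{Y_i,b\}\le2b$, Wald's identity gives $\E_jN_j\le2b/\E_j\min\{Y_1,b\}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:second},
\[
\E_j\min\{Y_1,b\}\ge\E_j\frac{bY_1}{Y_1+b}\ge\frac{bL_j^2}{\E_j[Y_1(Y_1+b)]}\ge\frac{bL_j}{b+187\epsilon_jw}.
\]
By Lemma~\ref{lem:ratio}, the regret of the greedy steps of phase $j$ up to time $n$ is thus at most
\begin{equation}\label{eq:greedy}
\E[\ell_j\min\{N_j,n\}]\le\min\left\{24(\alpha m_j+187\epsilon_jw),\ n\psi_\btheta(2\epsilon_j)\right\}.
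\end{equation}

The exploration in phase $j+1$ costs $\kappa_\btheta m_j$. It starts by time $n$ only if $Y_1+\dots+Y_n\ge\alpha m_j$. By Markov's inequality, its expected cost up to time $n$ is at most
\begin{equation}\label{eq:explore}
\kappa_\btheta m_j\,\frac{n\E L_j}{\alpha m_j}\le\frac{\kappa_\btheta}{\alpha}\,n\psi_\btheta(18\epsilon_j).
\end{equation}

Given $m\ge1$, choose $J$ with $54^2m\le m_J<2\cdot54^2m$, so that $18\epsilon_J\le m^{-1/2}$. The exploration in phases $0,\ldots,J$ costs at most $\kappa_\btheta m_J$. Use the first bound in \eqref{eq:greedy} for $j<J$, and use the second bound and \eqref{eq:explore} for $j\ge J$. This yields
\[
R(n,\btheta)\le(\kappa_\btheta+24\alpha)m_J+Cw\sum_{j\ge0}\epsilon_j+c_\btheta\,n\sum_{j\ge J}\psi_\btheta(18\epsilon_j).
\]
The first series is a universal constant. By \eqref{eq:mono}, the second is at most $\psi_\btheta(m^{-1/2})\sum_{i\ge0}2^{-i/2}$. This proves the theorem.
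\end{IEEEproof}

\subsubsection{Finitely Many Arms}

\begin{Corollary}\label{cor:finite}
Suppose that $\bbD$ is finite and that all optimal arms have the same projection. Let $\Delta_{\min}$ be the least positive gap. Then SENTRY satisfies
\[
R(n,\btheta)\le Cc_\btheta\left(\alpha+w+\alpha Z^2\sigma^2\Delta_{\min}^{-2}\log(n|\bbD|)\right).
\]
\end{Corollary}

Logarithmic regret without knowledge of the gap is known \cite{Lin,CT}. The corollary shows that it does not require a separate strategy.

\begin{IEEEproof}
Bound the maximum defining $f_\btheta$ by a sum of positive parts. Using \eqref{eq:std} and $\E(aG_1-\Delta)_+\le a(2\pi)^{-1/2}e^{-\Delta^2/(2a^2)}$, we get
$\psi_\btheta(m^{-1/2})\le|\bbD|\,w\exp(-m\Delta_{\min}^2/(8Z^2\sigma^2))$ for $m\ge1$.
Take $m=1+8Z^2\sigma^2\Delta_{\min}^{-2}\log(n|\bbD|)$ in Theorem~\ref{thm:oracle}.
\end{IEEEproof}

\subsubsection{Infinitely Many Arms}

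\begin{Theorem}\label{thm:compact}
For every compact $\bbD$ and every $p\in(0,1)$, SENTRY has the following properties.
\begin{enumerate}
\item[(i)] For all $\btheta$ and $n$, $\ R(n,\btheta)\le Cc_\btheta\left(\alpha+w+(\alpha w^2)^{1/3}n^{2/3}\right)$.
\item[(ii)] Let $\btheta\sim\calN(\btheta_0,\tau^2\bI)$, where $\btheta_0$ and $\tau>0$ are arbitrary and unknown to the strategy. With probability at least $1-p$,
\[
R(n,\btheta)\le Cc_\btheta\left(\alpha+w+\sigma\sqrt{\frac{\alpha\bar w\,n}{\tau p}}\right)\quad\text{for all }n\ge1.
\]
In particular, $R(n,\btheta)=O(\sqrt n)$ for Lebesgue-almost every $\btheta\in\Real^d$.
\item[(iii)] Let $\alpha=kZS$. For all $\btheta$ on the sphere $\|\btheta\|=S$, except a set of normalized surface measure at most $p$,
\[
R(n,\btheta)\le C\left(kZS+\sigma Z\,d\sqrt{n/p}\right)\quad\text{for all }n\ge1.
\]
\end{enumerate}
\end{Theorem}

For $\|\btheta\|\le S$ and $\alpha=kZS$, the leading term in (i) is at most $CZ(S\sigma^2ku)^{1/3}n^{2/3}$. Part (iii) gives the rate asked for in \cite{KT}, without logarithmic factors.

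\begin{IEEEproof}
For (i), use $\psi_\btheta(\epsilon)\le\epsilon w$ and $m=\max\{1,(nw/\alpha)^{2/3}\}$ in Theorem~\ref{thm:oracle}.

For the other parts, let $M(\btheta)=\sup_{\epsilon>0}\bar\psi_\btheta(\epsilon)/\epsilon^2$. By \eqref{eq:iso}, $\psi_\btheta(m^{-1/2})\le\sigma^2M(\btheta)/m$, and optimizing $m$ gives
\begin{equation}\label{eq:RM}
R(n,\btheta)\le Cc_\btheta\left(\alpha+w+\sigma\sqrt{\alpha M(\btheta)n}\right)\quad\text{for all }n.
\end{equation}
Part (ii) therefore follows from the maximal inequality
\begin{equation}\label{eq:weak}
\Prob\left(M(\btheta_0+\tau G_d)>\lambda\right)\le\frac{4\bar w}{\tau\lambda},\qquad\lambda>0,
\end{equation}
which we now prove. Fix $\bx_0\in\bbD$ and put $h_0(\by)=h(\by)-\ip{P\bx_0}{\by}$. This function is nonnegative and sublinear, and replacing $h$ by $h_0$ changes neither $\bar\psi$ nor $\bar w$. Let $O_t=T_{e^{-t}}$ be the Ornstein--Uhlenbeck semigroup on $\Real^d$, and set
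\[
F(\by)=h_0(\btheta_0+\tau\by),\qquad g_t=(O_tF-F)/t.
\]
Write $\btheta=\btheta_0+\tau\by$ as $(\btheta_0+\tau e^{-t}\by)+(1-e^{-t})\tau\by$. Sublinearity gives
\begin{equation}\label{eq:OU}
0\le\bar\psi_\btheta\left(\tau\sqrt{1-e^{-2t}}\right)\le t\left(g_t(\by)+\tau h_0(\by)\right).
\end{equation}
Hence $\tilde g_t=g_t+\tau h_0$ is nonnegative. Its Gaussian mean is $\tau\bar w$, since $O_t$ preserves the Gaussian measure. For integers $N\ge1$, telescoping gives
\[
g_{Nt}=\frac1N\sum_{i=0}^{N-1}O_t^ig_t\le\frac1N\sum_{i=0}^{N-1}O_t^i\tilde g_t.
\]
Hopf's maximal ergodic inequality \cite{Kre} states that if a Markov operator $O$ preserves a probability measure $\pi$ and $g\ge0$, then $\pi(\sup_NN^{-1}\sum_{i<N}O^ig>a)\le a^{-1}\int g\ud\pi$. Thus $\Prob(\sup_Ng_{Nt}(G_d)>a)\le\tau\bar w/a$. These events increase along $t=2^{-l}$, and $g_t(\by)$ is continuous in $t>0$, so
$\Prob(\sup_{t>0}g_t(G_d)>a)\le\tau\bar w/a$.
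Together with Markov's inequality for $\tau h_0$, this shows that $H=\sup_{t>0}g_t+\tau h_0$ satisfies
\[
\Prob(H(G_d)>\lambda\tau^2)\le4\bar w/(\tau\lambda).
\]
If $\epsilon\le\tau/\sqrt2$, then $\epsilon^2=\tau^2(1-e^{-2t})$ for some $t\le\epsilon^2/\tau^2$, and \eqref{eq:OU} gives $\bar\psi_\btheta(\epsilon)/\epsilon^2\le H(\by)/\tau^2$. For larger $\epsilon$, \eqref{eq:mono} gives $\bar\psi_\btheta(\epsilon)/\epsilon^2\le\sqrt2\,\bar w/\tau$. This proves \eqref{eq:weak} for $\lambda\ge4\bar w/\tau$, and it is trivial for smaller $\lambda$.

For (iii), let $\btheta=SG_d/\|G_d\|$, which is uniform on the sphere and independent of $\|G_d\|$. The homogeneity of $h$ gives $M(G_d)=SM(\btheta)/\|G_d\|$. Since $\Prob(\|G_d\|\le\sqrt{2d})\ge1/2$, \eqref{eq:weak} yields
\[
\Prob(M(\btheta)>\lambda)\le2\,\Prob\left(M(G_d)>S\lambda/\sqrt{2d}\right)\le\frac{8\sqrt{2d}\,\bar w}{S\lambda}\le\frac{12Zd}{S\lambda}.
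\]
Take $\lambda=12Zd/(Sp)$ and substitute into \eqref{eq:RM}, using $c_\btheta\le3$, $k\le d$ and $w\le\sigma Z\sqrt d$.
\end{IEEEproof}

The factor $d$ is of the right order in the following sense. Let $\bbU=\Real^d$, let $\bbD$ be the unit sphere, let $\bbD_k$ be orthonormal, and take standard Gaussian noise, $\alpha=d$ and $\btheta\sim\calN(0,\bI/d)$. Then \eqref{eq:RM}, \eqref{eq:weak} and H\"older's inequality with exponents $3$ and $3/2$ bound the average of $R(n,\btheta)$ by $Cd\sqrt n$. For $d\ge2$ and $n\ge d^2$, every strategy has average regret $\Omega(d\sqrt n)$ in this setting \cite{RT}.

Theorem~\ref{thm:oracle} also covers the curved case of \cite{KT} without retuning. The smoothness assumption there, with constant $J$, gives $f_\btheta(\by)\le\ip{PX^*(\btheta+\by)-PX^*(\btheta)}{\by}\le2J\|P\by\|^2/\|P\btheta\|$. Hence $\psi_\btheta(\epsilon)\le2Ju\sigma^2\epsilon^2/\|P\btheta\|$, and with $\alpha=kZS$ the regret is $O(\sqrt{kun})$ whenever $P\btheta\ne0$.

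\subsection{Size of the Exceptional Set}

For a given strategy and $\gamma\in[1/2,2/3]$, define
\[
\calB_\gamma=\Big\{\btheta\in\Real^d:\limsup_{n\to\infty}n^{-\gamma}R(n,\btheta)>0\Big\},\qquad
\beta(\gamma)=d-4+\frac2\gamma.
\]
The exponent $\beta(\gamma)$ decreases from $d$ to $d-1$ on this interval.

\begin{Theorem}\label{thm:dim}
For every compact $\bbD$ and $\gamma\in[1/2,2/3)$, SENTRY satisfies $R(n,\btheta)=O(n^\gamma)$ for $\calH^{\beta(\gamma)}$-almost every $\btheta$. Consequently, $\dim_H\calB_\gamma\le\beta(\gamma)$ for all $\gamma\in[1/2,2/3]$.
\end{Theorem}

\begin{IEEEproof}
Put $s=2/\gamma-3\in(0,1]$, so that $\beta=\beta(\gamma)=d-1+s$. Since $h$ is convex, its distributional Laplacian $\Lambda$ is a nonnegative Radon measure. Let $\chi\ge0$ be a smooth function that equals $1$ on $B(\btheta,\varrho)$, vanishes outside $B(\btheta,2\varrho)$, and has $\|\nabla\chi\|\le2/\varrho$. As $h$ is $Z$-Lipschitz,
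\begin{equation}\label{eq:large}
\Lambda(B(\btheta,\varrho))\le-\int\ip{\nabla\chi}{\nabla h}\le C_dZ\varrho^{d-1},
\end{equation}
where $C_d$ depends only on $d$.

We use the following density theorem \cite[Theorem~6.9]{Mat}: if $\limsup_{\varrho\to0}\Lambda(B(\btheta,\varrho))/(2\varrho)^\beta\ge\lambda$ at every point of a set $E$, then $\Lambda(E)\ge\lambda\calH^\beta(E)$. Applying it to bounded sets and letting $\lambda\to\infty$ shows that this upper limit is finite at $\calH^\beta$-almost every $\btheta$. Fix such a point. By \eqref{eq:large}, there is $a<\infty$ with $\Lambda(B(\btheta,\varrho))\le a\varrho^\beta$ for all $\varrho>0$.

Let $\varphi_t$ be the density of $\calN(0,t\bI)$. Then, for some $a'<\infty$ and all $t>0$,
\[
(\varphi_t*\Lambda)(\btheta)=(2\pi t)^{-d/2}\int_0^\infty\frac\varrho t\,e^{-\varrho^2/(2t)}\Lambda(B(\btheta,\varrho))\ud\varrho\le a't^{(s-1)/2}.
\]
The heat equation now gives
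\[
\bar\psi_\btheta(\epsilon)=\frac12\int_0^{\epsilon^2}(\varphi_t*\Lambda)(\btheta)\ud t\le a'\epsilon^{1+s}.
\]
By \eqref{eq:iso} and Theorem~\ref{thm:oracle} with $m=n^{2/(3+s)}=n^\gamma$, we obtain $R(n,\btheta)=O(n^\gamma)$.

For $\gamma\in(1/2,2/3]$, it follows that $\calH^{\beta(\gamma')}(\calB_\gamma)=0$ for every $\gamma'\in[1/2,\gamma)$. Letting $\gamma'\uparrow\gamma$ proves the dimension bound. For $\gamma=1/2$, that bound is trivial.
\end{IEEEproof}

\section{Lower Bounds for Fixed Parameters}\label{sec:lower}

\begin{Theorem}\label{thm:lower}
Let $2\le\dim\bbU\le d-1$, and let the noise be standard Gaussian. There are a convex body $\bbD\subset B(0,5)$ and a nonempty bounded open set $\Theta$, with $\|P\btheta\|\ge1$ on $\Theta$, such that the following holds for every strategy, even one that depends on the horizon:
\[
\dim_H(\calB_\gamma\cap\Theta)\ge d-4+\frac2\gamma\qquad\text{for all }\gamma\in[1/2,2/3].
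\]
Moreover, $\calB_{1/2}$ contains Lebesgue-almost every point of $\Theta$.
\end{Theorem}

Thus Theorem~\ref{thm:dim} is sharp for all $\gamma$ at once, and neither $O(n^{2/3})$ nor $O(\sqrt n)$ in Theorem~\ref{thm:compact} can be replaced by a little-$o$ bound. The bound $O(\sqrt n\,\mathrm{polylog}(n))$ fails on $\bigcup_{\gamma>1/2}\calB_\gamma$, which has dimension $d$.

\begin{IEEEproof}
\emph{Step 1: the decision set.} For $s\in(0,1]$, put $\rho_s=2^{-1/s}$. Starting from $[0,1]$, repeatedly replace each interval by its two end subintervals of relative length $\rho_s$. Let $\nu_s$ be the probability measure that gives mass $2^{-l}=\rho_s^{sl}$ to each interval of level $l$. An interval shorter than $\rho_s^l$ meets at most two intervals of level $l$, so $\nu_s(I)\le C|I|^s$ for every interval $I$. The measure $\nu_1$ is Lebesgue measure on $[0,1]$.

Let $\mu$ be a probability measure that mixes, with positive weights, all the $\nu_s$ with rational $s$ and all the point masses at rationals in $(0,1)$. Define
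\[
g(z)=\int(z-y)_+\,\mu(\mathrm dy),\qquad b(a)=\max_{z\in[0,1]}\{az-g(z)\},\quad a\in[0,1].
\]
The function $b$ is continuous with values in $[0,1]$. For $z\in(0,1)$, we have $\max_{a\in[0,1]}\{az-b(a)\}=g(z)\ge0$, with the maximum attained at the subgradient $a=\mu([0,z])$.

Choose an orthonormal basis of $\Real^d$ with $\be_1,\be_2\in\bbU$, $\be_3\in\bbU^\perp$, and every other vector in $\bbU$ or $\bbU^\perp$. Let $\bbD$ be the convex hull of
\begin{itemize}
\item the \emph{ordinary arms} $a(\be_1+\be_3)-b(a)\be_2$ for $a\in[0,1]$, and
\item the \emph{probes} $-4\be_2$ and $\be_i-4\be_2$ for $i\ne2$.
\end{itemize}
The probes form a basis of $\Real^d$ and $0\in\bbD$, so $\bbD$ is a convex body satisfying Assumption~\ref{as:span}. For $z\in(0,1)$ and $\omega=(\omega_2,\ldots,\omega_d)\in\Omega=(1,2)\times(-1,1)^{d-2}$, let
\[
\btheta(z,\omega)=\omega_2z(\be_1-\be_3)+\sum_{i=2}^d\omega_i\be_i.
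\]
This map is a bi-Lipschitz bijection onto a bounded open set $\Theta$, on which $\|P\btheta\|\ge\omega_2>1$.

\emph{Step 2: two inequalities.} Fix $\omega$, and abbreviate the gap and the regret at $\btheta(z,\omega)$ by $\Delta_z$ and $R_n(z)$. Let $\Prob_z^n$ be the law of the first $n$ arms and returns. An ordinary arm has reward $\omega_2(az-b(a))$, and its mean return does not depend on $z$. A probe has reward at most $-3$, and its mean return is $2$-Lipschitz in $z$. In particular, $h(\btheta(z,\omega))=\omega_2g(z)\ge0$.

If an arm is a convex combination with total weight $\lambda$ on the probes, then its gap is at least $3\lambda$, and its mean returns at $z$ and $z'$ differ by at most $2\lambda|z-z'|$. By the chain rule, the relative entropy of $\Prob_z^n$ with respect to $\Prob_{z'}^n$ is at most $\frac23(z-z')^2R_n(z)$. Pinsker's inequality then bounds the total variation distance:
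\begin{equation}\label{eq:TV}
\TV(\Prob_z^n,\Prob_{z'}^n)\le|z-z'|\sqrt{R_n(z)}.
\end{equation}
Rewards are affine in $z$. Hence, for $z<z'$ and every arm $\bx$,
\[
\Delta_z(\bx)+\Delta_{z'}(\bx)\ge g(z)+g(z')-2g\Big(\frac{z+z'}2\Big)
=\int_{[z,z']}\min\{y-z,\,z'-y\}\,\mu(\mathrm dy)=:\Gamma(z,z').
\]
Summing over time and integrating against the minimum of the two laws gives Le Cam's two-point bound
\begin{equation}\label{eq:two}
R_n(z)+R_n(z')\ge n\,\Gamma(z,z')\left(1-\TV(\Prob_z^n,\Prob_{z'}^n)\right).
\end{equation}
For each $n$, the law of the history is continuous in $\btheta$ in total variation, again by the chain rule. So $R(n,\cdot)$ is continuous, and $\calB_\gamma$ is a Borel set.

\emph{Step 3: the case $\gamma<2/3$.} First let $\gamma=2/(3+s)$ with $s\in(0,1]$ rational, and write $\rho=\rho_s$. We claim that for every $\omega$,
\begin{equation}\label{eq:null}
\nu_s\{z:R_n(z)=o(n^\gamma)\}=0.
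\end{equation}
If not, Egorov's theorem gives a set $E\subset(0,1)$ with $\nu_s(E)>0$ and $\sup_{z\in E}R_n(z)=o(n^\gamma)$. By martingale convergence, for every large $l$ there is an interval $I$ of level $l$ with $\nu_s(E\cap I)>\frac78\nu_s(I)$. Among the eight subintervals of $I$ of level $l+3$, the first therefore contains a point $z\in E$ and the last a point $z'\in E$. The third subinterval is at distance at least $\rho^{l+3}$ from both points and has $\nu_s$-mass $\rho^{s(l+3)}$. Thus, for some $c>0$ independent of $l$,
\[
z'-z\le\rho^l,\qquad\Gamma(z,z')\ge c\rho^{(1+s)l}.
\]
Take $n=\lceil\rho^{-(3+s)l}\rceil$, so that $n^\gamma\sim\rho^{-2l}$ as $l\to\infty$. By \eqref{eq:TV}, the total variation distance tends to zero. Then \eqref{eq:two} gives $R_n(z)+R_n(z')\ge(c-o(1))n^\gamma$, which contradicts the choice of $E$. This proves \eqref{eq:null}.

By Fubini's theorem, the preimage of $\calB_\gamma$ in $(0,1)\times\Omega$ has full measure under the product of $\nu_s$ and Lebesgue measure. For $s=1$, this is the last assertion of the theorem. In general, the product measure of a set is at most a constant times its diameter to the power $d-1+s$. Summing over any cover shows that the preimage has positive $\calH^{d-1+s}$-measure. Hence $\dim_H(\calB_\gamma\cap\Theta)\ge d-1+s=\beta(\gamma)$. The sets $\calB_\gamma$ decrease in $\gamma$, so approximating $\gamma$ from above extends this to all $\gamma\in[1/2,2/3)$.

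\emph{Step 4: the case $\gamma=2/3$.} Fix $\omega$, and suppose that $R_n(z)=o(n^{2/3})$ for every $z\in(0,1)$. The relatively closed sets
\[
E_N=\{z\in(0,1):R_n(z)\le Nn^{2/3}\text{ for all }n\},\qquad N=1,2,\ldots,
\]
then cover $(0,1)$. By the Baire category theorem, some $E_N$ contains an open interval. Choose a rational $z_0$ in that interval, and put
\[
a=\mu(\{z_0\})>0,\qquad z_\pm=z_0\pm(3N/a)\,n^{-1/3}.
\]
For large $n$, we have $z_\pm\in E_N$ and $\Gamma(z_-,z_+)\ge3Nn^{-1/3}$. The triangle inequality and \eqref{eq:TV} at $z_0$ give
\[
\TV(\Prob_{z_-}^n,\Prob_{z_+}^n)\le(6N/a)\,n^{-1/3}\sqrt{R_n(z_0)}\longrightarrow0.
\]
Now \eqref{eq:two} implies $2Nn^{2/3}\ge(3-o(1))Nn^{2/3}$, a contradiction. So for every $\omega\in\Omega$, some $\btheta(z,\omega)$ lies in $\calB_{2/3}$. The Lipschitz map $\btheta(z,\omega)\mapsto\omega$ therefore sends $\calB_{2/3}\cap\Theta$ onto $\Omega$, and $\dim_H(\calB_{2/3}\cap\Theta)\ge d-1=\beta(2/3)$.
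\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have determined the fixed-parameter rates of projection regret that can be guaranteed over all compact decision sets. They are $n^{2/3}$ at every parameter and $\sqrt n$ at almost every parameter, and an intermediate rate $n^\gamma$ has an exceptional set of dimension $d-4+2/\gamma$. One anytime strategy attains all of these guarantees.

The optimality is over the class of compact sets. SENTRY discards the returns of its greedy steps, so it can be suboptimal on a particular set whose good arms are informative, such as a locally observable one. We have not optimized its numerical constants or tested it experimentally. It would be useful to find an oracle inequality that also credits the information in greedy steps and keeps a dimension-free constant.

\end{document}
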